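\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,geometry,microtype,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Linearly Transformed Proposals for the Bingham Distribution]{A Sharp Lower Bound for Linearly Transformed Proposals for the Bingham Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
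The Kent--Ganeiber--Mardia sampler for the Bingham distribution makes its proposals by drawing a standard Gaussian vector in $\R^d$, applying a linear map, and normalising. Power showed that its worst-case acceptance probability has order $d^{-1/2}$. The example which attains this rate becomes easy to approximate once the Gaussian is replaced by another base law, so one might hope that a better base law gives a better rate.

We prove that none does. For every base law there is a Bingham target, with parameter of norm at most $5d/2$, for which every invertible linear map gives acceptance probability at most $C/\sqrt d$, where $C$ is an absolute constant. More generally, suppose that for each target the sampler chooses one of $K$ fixed base laws and one linear map, and that a total variation error $\eps\in(0,1)$ is allowed. We show that the optimal worst-case expected number of proposals is
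\[
\max\left\{1,\frac{\sqrt d}{\log^2(2K)}\right\},
\]
up to factors depending only on $\eps$. The lower bound rests on a Kakeya-type estimate for the overlap of thin shells around quadric cones.
\end{abstract}

\maketitle

\section{Introduction}

Many families of distributions are simulated by transforming one standard law. We ask how well this can work for the Bingham family.

\begin{defn}
Let $d\ge2$, and let $\sigma$ be the uniform probability measure on $\Sph$. For a symmetric matrix $D$, the law $\mathsf{Bingham}(D)$ has $\sigma$-density $\pi_D(x)\propto\exp(-x^\top Dx)$. For an invertible matrix $L$ and a probability measure $\nu$ on $\Sph$, the \emph{linear image} $L_*\nu$ is the law of $LV/\|LV\|$ when $V\sim\nu$.
\end{defn}

Kent, Ganeiber and Mardia (\cite{KGM}, hereafter KGM) sample $\pi_D$ by rejection from a linear image of $\sigma$, that is, from an angular central Gaussian (ACG) law. Power \cite{Power} proved that their acceptance probability is always at least $0.759/\sqrt d$. He also showed that this order is attained for $D=\diag(0,T,\ldots,T)$ as $T\to\infty$.

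That example is specific to the base law $\sigma$. Take instead the direction of $(\pm1,Z_2,\ldots,Z_d)$, with a fair sign and independent standard normal $Z_i$, and take $L=\diag(\sqrt{2T},1,\ldots,1)$. By Laplace's method, the total variation distance between proposal and target then tends to zero as $T\to\infty$. Indeed, no short list of examples can rule out every base law, since any $J$ targets can be sampled from their uniform mixture with acceptance probability $1/J$. We therefore study the following class of methods.

\begin{defn}\label{def:lib}
A \emph{library} of size $K$ is a list $\nu_1,\ldots,\nu_K$ of arbitrary probability measures on $\Sph$. Given $D$, a \emph{library sampler} chooses an index $j$ and an invertible matrix $L$, and draws $X_1,X_2,\ldots$ independently from $q=L_*\nu_j$. It stops at a stopping time $N$ and returns one of $X_1,\ldots,X_N$. It may use auxiliary randomness and unlimited computation, and its \emph{cost} is $\E[N]$.

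For $\eps\in[0,1)$, let $M_\eps(d,K)$ be the infimum of those $M$ for which some library of size $K$ admits, for every $D$, a sampler of cost at most $M$ whose output is within total variation distance $\eps$ of $\pi_D$.
\end{defn}

In this language, Power's theorem gives $M_0(d,1)\le1.32\sqrt d$. To our knowledge, no lower bound growing with $d$ was known for general base laws. We prove that
\[
c\,(1-\eps)^2\max\left\{1,\frac{\sqrt d}{\log^2(2K)}\right\}\le M_\eps(d,K)\le C_\eps\max\left\{1,\frac{\sqrt d}{\log^2(2K)}\right\},
\]
where the lower bound holds for $\eps\in[0,1)$ and the upper bound for $\eps\in(0,1)$. In particular, the KGM sampler is minimax optimal, up to an absolute constant, among exact samplers built from a single base law. Allowing a fixed error does not change the rate, and polynomially many base laws gain at most a factor of order $\log^2d$. At a fixed positive error, bounded cost becomes possible precisely when $\log K$ reaches order $d^{1/4}$.

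We proceed as follows. We first reduce the lower bound to an estimate of Hellinger affinities, and bound the affinity between linear images of two Bingham laws in terms of two Gaussian quadratic forms. We then construct a family of spectra which linear maps cannot align cheaply. Its analysis combines i) a bound on the joint density of two quadratic forms, and ii) a majorisation inequality for singular values. Finally, we construct a library which attains the bound, and compare the result with other work.

\section{Targets and proposals}

Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. We write $\|\cdot\|$ for Euclidean and operator norms, $\gamma_d$ for standard Gaussian measure, and $Z$ for a vector with law $\gamma_d$. Absolutely continuous laws on $\Sph$ are identified with their $\sigma$-densities. For $B\succ0$, the ACG law $(B^{-1/2})_*\sigma$ has density
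\[
q_B(x)=(\det B)^{1/2}(x^\top Bx)^{-d/2}.
\]

Let $\Delta_d$ be the set of vectors $w$ with $w_1\ge\cdots\ge w_d>0$ and $\sum_iw_i=1$. For $w\in\Delta_d$, put $W=\diag(w)$ and $\pi_w=\mathsf{Bingham}(W^{-1}/2)$. For any $D$, a scalar shift $B$ of $2D$ is positive definite with $\operatorname{tr}(B^{-1})=1$; this is the KGM tuning. Every Bingham law is therefore an orthogonal image of some $\pi_w$.

For any vector $w$ with positive entries, write $S_w(z)=\sum_iw_iz_i^2$, and let $f_w$ be the density of $S_w(Z)$. We use two facts from \cite[Sections 2--4]{Power}, valid for $w\in\Delta_d$. First, $\pi_w$ is the law of $W^{1/2}Z$ given $S_w(Z)=1$. Second, with $B=W^{-1}$,
\begin{equation}\label{eq:kgm}
\pi_w(x)=\frac{q_B(x)}{\alpha_w}\,h\!\left(\frac{d}{x^\top Bx}\right),\qquad
h(u):=\exp\left(-\frac d2\left(\log u+\frac1u-1\right)\right)\le1,
\end{equation}
where $\alpha_w$ is the KGM acceptance probability and satisfies
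\begin{equation}\label{eq:alpha0}
\alpha_w=\Gamma\!\left(\frac d2\right)\left(\frac{2\e}{d}\right)^{d/2}f_w(1)\ge2\sqrt{\frac\pi d}\,f_w(1).
\end{equation}

We measure the quality of a proposal by the Hellinger affinity $\Aff(\mu,\nu)=\int\sqrt{\mathrm d\mu\,\mathrm d\nu}$, which is unchanged when the same $L_*$ is applied to both arguments. Suppose that a sampler as in Definition \ref{def:lib} has output law $p$. Since $\{N\ge i\}$ is independent of $X_i$, every measurable set $U$ satisfies
\[
p(U)\le\sum_{i\ge1}\PP(N\ge i,\ X_i\in U)=\E[N]\,q(U).
\]
If $p$ is within total variation distance $\eps$ of $\pi_D$, it follows that
\begin{equation}\label{eq:cost}
1-\eps\le\int\min\{\mathrm dp,\mathrm d\pi_D\}\le\Aff(\pi_D,p)\le\sqrt{\E[N]}\,\Aff(\pi_D,q).
\end{equation}
It thus suffices to find a target which has small affinity with every available proposal.

\section{Linear images of the target are thin shells}

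By \eqref{eq:kgm}, the whitened target $\mu_w:=(W^{-1/2})_*\pi_w$ has density
\begin{equation}\label{eq:white}
\mu_w(x)=\alpha_w^{-1}\,h(d\,x^\top Wx).
\end{equation}
Every linear image of $\pi_w$ is of the form $L_*\mu_w$, and so has density
\begin{equation}\label{eq:image}
\alpha_w^{-1}\,q_B(x)\,h\!\left(d\,\frac{x^\top Qx}{x^\top Bx}\right),\qquad B=L^{-\top}L^{-1},\quad Q=L^{-\top}WL^{-1}.
\end{equation}
Whatever $L$ is, the spectrum of $B^{-1}Q$ is $w$.

The following picture motivates the proof. When $\alpha_w$ has order $d^{-1/2}$, the law $\mu_w$ lives on a shell of $\sigma$-mass about $d^{-1/2}$ around a quadric cone. Two such shells which cross transversally meet in mass about $1/d$, so about $\sqrt d$ of them can be nearly disjoint. No base law can then give much mass to all of them. Linear maps can make two shells coincide, but in doing so they separate the underlying ACG laws. We must show that the second effect outweighs the first.

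To express both effects together, call a triple $(T,P,P')$ of symmetric matrices \emph{admissible} for $(w,w')$ if $\|T\|<1$, $P,P'\succ0$, and the spectra of $(\I+T)^{-1}P$ and $(\I-T)^{-1}P'$ are $w$ and $w'$ respectively. For such a triple, set
\begin{equation}\label{eq:HA}
H=-\log\det(\I-T^2),\qquad A=P-\frac{\I+T}{d},\qquad A'=P'-\frac{\I-T}{d},
\end{equation}
and
\[
\mathcal O(A,A')=\E\exp\left(-\frac{d}{512}\left[(Z^\top AZ)^2+(Z^\top A'Z)^2\right]\right)+2\e^{-d/32}.
\]
Here $H$ measures the separation of the ACG laws, and $\mathcal O\le3$ measures the overlap of the shells.

\begin{lem}\label{lem:reduce}
Let $w,w'\in\Delta_d$, and let $\mu,\mu'$ be any linear images of $\pi_w,\pi_{w'}$. Then
\[
\Aff(\mu,\mu')\le\frac{2}{\sqrt{\alpha_w\alpha_{w'}}}\,\sup\ \e^{-H/8}\,\mathcal O(A,A'),
\]
where the supremum is over triples admissible for $(w,w')$.
\end{lem}

\begin{proof}
Represent $\mu,\mu'$ as in \eqref{eq:image} by $(B,Q)$ and $(B',Q')$. For $t\in\R$, put
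\[
B_t=\tfrac12(\e^tB+\e^{-t}B'),\qquad T_t=\e^tB_t^{-1/2}BB_t^{-1/2}-\I,
\]
\[
P_t=\e^tB_t^{-1/2}QB_t^{-1/2},\qquad P_t'=\e^{-t}B_t^{-1/2}Q'B_t^{-1/2}.
\]
Then $\I-T_t=\e^{-t}B_t^{-1/2}B'B_t^{-1/2}$, so $(T_t,P_t,P_t')$ is admissible. Define $H_t,A_t,A_t'$ by \eqref{eq:HA}. If $\e^{2\tau_i}$ are the eigenvalues of $(B')^{-1}B$, then
\[
\e^{-H_t}=\frac{\det B\,\det B'}{(\det B_t)^2}=\prod_{i=1}^d\cosh(t+\tau_i)^{-2}.
\]
Let $J=\int_\R(\cosh t)^{-d/2}\dd t$. For $a,b>0$, a translation of $t$ gives
\[
\int_\R\left(\frac{\e^ta+\e^{-t}b}{2}\right)^{-d/2}\dd t=J\,(ab)^{-d/4}.
\]
Taking $a=x^\top Bx$ and $b=x^\top B'x$, we obtain
\begin{equation}\label{eq:mix}
\sqrt{q_Bq_{B'}}=\frac1J\int_\R\e^{-H_t/4}\,q_{B_t}\dd t.
\end{equation}
Moreover, H\"older's inequality and $\cosh t\ge\cosh^2(t/2)$ give
\begin{equation}\label{eq:holder}
\int_\R\e^{-H_t/8}\dd t\le\int_\R(\cosh t)^{-d/4}\dd t\le2J.
\end{equation}

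Realise $x\sim q_{B_t}$ as the direction of $B_t^{-1/2}Z$. The arguments $u,u'$ of $h$ in the two densities \eqref{eq:image} then satisfy
\[
u-1=\frac{d\,Z^\top A_tZ}{Z^\top(\I+T_t)Z},\qquad u'-1=\frac{d\,Z^\top A_t'Z}{Z^\top(\I-T_t)Z}.
\]
Both denominators are at most $4d$ unless $\|Z\|^2>2d$, which has probability at most $(2/\e)^{d/2}\le\e^{-d/32}$. The function $\log u+1/u-1$ vanishes at $1$ and has derivative $(u-1)/u^2$, so it is at least $\min\{(u-1)^2,1\}/8$. Hence $\sqrt{h(u)}\le\exp(-d\min\{(u-1)^2,1\}/32)$, and
\[
\E\sqrt{h(u)h(u')}\le\mathcal O(A_t,A_t').
\]
Integrate this using \eqref{eq:mix}, and apply \eqref{eq:holder}.
\end{proof}

\section{Overlap bounds}

\subsection{One quadratic form}

We need the size of $f_w$ near the mean. We use the comparison of Sz\'ekely and Bakirov \cite{SB} in the form recorded in \cite[Section 4.3]{Power}: for $w\in\Delta_d$,
\begin{equation}\label{eq:SB}
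\tfrac12\le\PP(S_w(Z)\le1)\le\PP(Z_1^2\le1)<0.683.
\end{equation}
Part (b) of the next lemma is needed only in Section \ref{sec:sharp}.

\begin{lem}\label{lem:one}
\textup{(a)} If $w\in\Delta_d$, then $f_w(1)\ge1/(40\|w\|)$ and $\alpha_w^{-1}\le12\|w\|\sqrt d$.

\textup{(b)} If $w$ has positive entries, then $f_w(t)\le4/\|w\|$ for all $t\ge\sum_iw_i-\|w\|/4$.
\end{lem}

\begin{proof}
(a) The function $F(t)=\PP(S_w(Z)\le t^2)$ is the Gaussian measure of the dilate by $t$ of a convex set, and so is log-concave on $(0,\infty)$. Since $S_w(Z)$ has mean $1$ and variance $2\|w\|^2$, Chebyshev's inequality gives $F(1+3\|w\|)\ge17/18$. By \eqref{eq:SB},
\[
2f_w(1)=F(1)\,(\log F)'(1)\ge\frac12\cdot\frac{\log(17/18)-\log0.683}{3\|w\|}\ge\frac1{20\|w\|}.
\]
The bound on $\alpha_w$ follows from \eqref{eq:alpha0}.

(b) Here $t>0$, and Fourier inversion gives
\[
f_w(t)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}\e^{-tz}\prod_i(1-2w_iz)^{-1/2}\dd z.
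\]
The branch cuts lie on the positive real axis. By Jordan's lemma, we may move the contour to the two rays $z=y(\frac12\pm\mathrm i)$, $y\ge0$. With $s_i=2w_iy$, the integrand there has modulus
\[
\exp\left(\frac y2\Big(\sum_iw_i-t\Big)-\frac14\sum_ig(s_i)\right),\qquad g(s)=s+\log\left(1-s+\tfrac54s^2\right).
\]
For $s\ge0$ we have $g'(s)=(\frac32s+\frac54s^2)/(1-s+\frac54s^2)\ge\min\{s,1\}$, so $2g(s)\ge s^2/\max\{1,s\}$. Therefore
\[
2\sum_ig(s_i)\ge\frac{(2y\|w\|)^2}{\max\{1,2y\|w\|\}}\ge2y\|w\|-1,
\]
and the modulus is at most $\exp((1-y\|w\|)/8)$. Integrating gives $f_w(t)\le4\sqrt5\,\e^{1/8}/(\pi\|w\|)\le4/\|w\|$.
\end{proof}

\subsection{Two quadratic forms}

Write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, padded with zeros, and let
\[
\Lambda_j(A)=\Big(\sum_{i>j}s_i(A)^2\Big)^{1/2}=\min_{\operatorname{rank}E\le j}\|A-E\|_{\mathrm F}.
\]
The second expression shows that $\Lambda_{14}(X+Y)\le\Lambda_7(X)+\Lambda_7(Y)$.

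\begin{lem}\label{lem:two}
Let $A,A'$ be symmetric. Suppose that $\Lambda_7(A-\lambda A')\ge r>0$ for all $\lambda\in\R$, and that $\Lambda_{14}(A')\ge r'>0$. Then $(Z^\top AZ,Z^\top A'Z)$ has a density bounded by $1/(rr')$. Consequently,
\[
\mathcal O(A,A')\le\frac Cd\left(1+\frac1{rr'}\right).
\]
\end{lem}

\begin{proof}
At $(a,b)$, the characteristic function has modulus $\prod_i(1+4s_i^2)^{-1/4}$, where $s_i=s_i(aA+bA')$. Put $\Lambda=\Lambda_7(aA+bA')$, and divide the indices into residue classes modulo $8$. On each class, the sum of $s_i^2$ is at least $\sum_{j\ge1}s_{8j}^2\ge\Lambda^2/8$. The modulus is thus at most $(1+\Lambda^2/2)^{-2}$.

Consider the set of $(a,b)$ with $\Lambda\le t$. Its points satisfy $|a|\le t/r$. If it contains both $(a,b)$ and $(a,b')$, then $|b-b'|\,r'\le\Lambda_{14}((b-b')A')\le2t$. Its area is therefore at most $4t^2/(rr')$. It follows that the characteristic function has $L^1$ norm at most
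\[
\int_0^\infty\left(1+\frac{t^2}2\right)^{-2}\frac{8t}{rr'}\dd t=\frac8{rr'}.
\]
Fourier inversion gives the density bound. The Gaussian kernel in the definition of $\mathcal O$ has integral $512\pi/d$ over $\R^2$, which gives the last claim.
\end{proof}

\subsection{A family of spectra}

Given $d$ and $K$, set
\[
\ell=\lceil8\log K\rceil+64,\qquad m=2^{22}\ell,\qquad k=\ell m,\qquad n_\star=\left\lfloor\tfrac18\log d\right\rfloor.
\]
Until the statement of Theorem \ref{thm:main}, we assume that
\begin{equation}\label{eq:regime}
\ell\le d^{1/4}\qquad\text{and}\qquad d\ge d_0,
\end{equation}
where $d_0$ is a sufficiently large absolute constant. Then $k\le2^{22}\sqrt d$, so we have $n_\star\ge1$, $2kn_\star<d$ and $k/d\le\e^{-n_\star}$.

To each word $\omega\in\{0,1\}^{\ell n_\star}$ we attach a vector $v(\omega)\in\R^d$. For $b=1,\ldots,\ell n_\star$ in turn, list two \emph{blocks} of $m$ equal entries each, with respective values
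\[
\e^{-(b-1)/\ell}\qquad\text{and}\qquad\e^{-(b-1+\omega_b)/\ell}.
\]
Set the remaining $d-2kn_\star$ entries equal to $k/d$. The bit $\omega_b$ is thus stored in the ratio of two neighbouring blocks, where rescaling cannot erase it.

The vector $v(\omega)$ is non-increasing. Its sum is at least $2k/\e\ge k/2$, and at most $2m(\ell+1)+k\le5k$. Dividing by this sum gives $w=w(\omega)\in\Delta_d$ with
\begin{equation}\label{eq:weights}
\|w\|^2\le w_1\le\frac2k,\qquad w_d\ge\frac1{5d},\qquad w_i\ge\frac{\e^{-n}}{5k}\quad(i\le2kn,\ 1\le n\le n_\star).
\end{equation}

For two words $\omega,\omega'$, let $n_0=n_0(\omega,\omega')$ be the largest $n\in\{1,\ldots,n_\star\}$ such that their first $\ell n$ bits differ in fewer than $\ell n/4$ places. If there is no such $n$, let $n_0=0$.

\subsection{Spectral comparison}

We record three classical facts about real $d\times d$ matrices $X,Y$; see \cite[Chapters III and IV]{Bhatia}.
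\begin{itemize}
\item (Gel'fand--Naimark) If $X,Y$ are invertible, then $(\log s_i(XY)-\log s_i(Y))_{i\le d}$ is majorised by $(\log s_i(X))_{i\le d}$.
\item (Weyl) $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ for all $i,j\ge1$.
\item (Mirsky) $\sum_i(s_i(X)-s_i(Y))^2\le\|X-Y\|_{\mathrm F}^2$.
\end{itemize}
They imply that aligning the first $2kn$ weights of two well-separated words forces $H$ to grow linearly in $n$.

\begin{lem}\label{lem:rigid}
Let $(T,P,P')$ be admissible for $(w,w')=(w(\omega),w(\omega'))$. Let $n$ be an integer with $n_0<n\le n_\star$ and $H\le64n$. Then
\[
\inf_{\lambda\in\R}\Lambda_7(A-\lambda A')\ge\frac{c\,\e^{-n}}{\ell\sqrt k},\qquad\Lambda_{14}(A')\ge\frac{c\,\e^{-n}}{\sqrt k}.
\]
\end{lem}

\begin{proof}
Put $\eta=1/(16\ell)$. We have $P=(\I+T)^{1/2}\widetilde W(\I+T)^{1/2}$, where $\widetilde W$ is symmetric with spectrum $w$. Apply the Gel'fand--Naimark theorem to $(\I+T)^{1/2}$ and $\widetilde W^{1/2}$. It shows that $(\log(s_i(P)/w_i))_i$ is majorised by $(\log(1+t_i))_i$, where $t_i$ are the eigenvalues of $T$. For $|t|<1$,
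\[
(1-t^2)\cosh\log(1+t)=1-t^2+\tfrac12t^2(1-t)\le1.
\]
By convexity of $\log\cosh$, we obtain
\[
\sum_i\log\cosh\log\frac{s_i(P)}{w_i}\le\sum_i\log\cosh\log(1+t_i)\le H.
\]
Call $i$ \emph{exceptional for $P$} if $|\log(s_i(P)/w_i)|>\eta$. As $\log\cosh\eta\ge\eta^2/3$, the number of such indices is at most
\[
3H/\eta^2\le3\cdot2^{14}\ell^2n\le kn/48.
\]
The same definition and bound apply to $P'$ and $w'$, with $-T$ in place of $T$.

By Weyl's inequality, $|s_i(A)-s_i(P)|\le2/d$. For $i\le2kn$, \eqref{eq:regime} and \eqref{eq:weights} give $\eta w_i\ge c\,d^{-7/8}$, so $2/d\le\eta w_i/2$ when $d_0$ is large. Thus $|\log(s_i(A)/w_i)|\le2\eta$ for every $i\le2kn$ which is not exceptional for $P$, and likewise for $A'$.

Call $i\le2kn$ \emph{regular} if $i-7,\ldots,i+7$ lie in one block, neither $i-7$ nor $i+7$ is exceptional for $P$, and $i$ is not exceptional for $P'$. Let $E$ have rank at most $7$. Weyl's inequality gives $s_{i+7}(A)\le s_i(A-E)\le s_{i-7}(A)$, so every regular $i$ satisfies
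\begin{equation}\label{eq:regular}
\left|\log\frac{s_i(A-E)}{w_i}\right|\le2\eta,\qquad\left|\log\frac{s_i(A')}{w_i'}\right|\le2\eta.
\end{equation}

Fix $\lambda\ne0$. Since $n>n_0$, there are at least $\ell n/4$ positions $b\le\ell n$ with $\omega_b\ne\omega_b'$. For such a $b$, the quantity $\log(w_i/(|\lambda|w_i'))$ is constant on each of the two blocks attached to $b$, and its two values differ by $1/\ell=16\eta$. Select one of these blocks on which its modulus is at least $8\eta$. The selected blocks together contain at least
\[
\frac{\ell n}4(m-14)-3\cdot\frac{kn}{48}\ge\frac k{16}
\]
regular indices. For each of them, \eqref{eq:regular} shows that the logarithms of $s_i(A-E)$ and $s_i(\lambda A')$ differ by at least $4\eta$. Hence
\[
|s_i(A-E)-s_i(\lambda A')|\ge(1-\e^{-4\eta})\,s_i(A-E)\ge\eta w_i\ge\frac{\e^{-n}}{80\,\ell k}.
\]
Mirsky's inequality now gives $\|A-\lambda A'-E\|_{\mathrm F}\ge\e^{-n}/(320\,\ell\sqrt k)$. This proves the first claim for $\lambda\ne0$, and the case $\lambda=0$ follows by continuity.

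At least $k/16-14\ge k/32$ regular indices exceed $14$, and each has $s_i(A')\ge\e^{-n}/(10k)$. This proves the second claim.
\end{proof}

\begin{lem}\label{lem:overlap}
If $n_0(\omega,\omega')<n_\star$, then any linear images $\mu,\mu'$ of $\pi_{w(\omega)},\pi_{w(\omega')}$ satisfy
\[
\Aff(\mu,\mu')\le C\,\e^{2n_0}\,\frac{\ell^2}{\sqrt d}.
\]
\end{lem}

\begin{proof}
Take an admissible triple. If $H>64n_\star$, then $\e^{-H/8}\mathcal O(A,A')\le3\e^{-8n_\star}\le C/d$. Otherwise, Lemma \ref{lem:rigid} applies with $n=\max\{n_0+1,\lceil H/64\rceil\}$, and Lemma \ref{lem:two} gives $\mathcal O(A,A')\le C\e^{2n}\ell k/d$. Here $2n\le2n_0+2+H/32$. In both cases, therefore,
\[
\e^{-H/8}\,\mathcal O(A,A')\le C\,\e^{2n_0}\,\frac{\ell k}d.
\]
By Lemma \ref{lem:one}(a) and \eqref{eq:weights}, both acceptance probabilities in Lemma \ref{lem:reduce} are at least $c\sqrt{k/d}$. That lemma gives $\Aff(\mu,\mu')\le C\e^{2n_0}\ell\sqrt{k/d}$, and $\sqrt k=2^{11}\ell$.
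\end{proof}

\subsection{The lower bound for every library}

It remains to average these pairwise estimates.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $d\ge2$ and $K\ge1$, and all probability measures $\nu_1,\ldots,\nu_K$ on $\Sph$, there is a diagonal matrix $D$ with $0\preceq D\preceq\frac52d\,\I$ such that
\[
\Aff(\pi_D,L_*\nu_j)^2\le\frac{C\log^2(2K)}{\sqrt d}
\]
for every $j\le K$ and every invertible $L$.
\end{thm}

\begin{proof}
Note that $\ell\le C\log(2K)$. If \eqref{eq:regime} fails, the right-hand side is at least $1$ for large enough $C$, and we take $D=0$. So assume \eqref{eq:regime}. By \eqref{eq:weights}, the parameter $W^{-1}/2$ of each $\pi_{w(\omega)}$ lies in the required range.

Suppose that $a>0$, and that for every word $\omega$ there are $j_\omega,L_\omega$ with $\Aff(\pi_{w(\omega)},(L_\omega)_*\nu_{j_\omega})\ge a$. It suffices to show that $a^2\le C\ell^2/\sqrt d$. Some index $j$ is used by a set $\Omega$ containing at least a fraction $1/K$ of the words. Put $\mu^\omega=(L_\omega^{-1})_*\pi_{w(\omega)}$, and let $g$ be the density of the absolutely continuous part of $\nu_j$. With $\omega,\omega'$ independent and uniform on $\Omega$, the Cauchy--Schwarz inequality gives
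\[
a^2\le\left(\int\sqrt g\ \E\sqrt{\mu^\omega}\dd\sigma\right)^2\le\int\left(\E\sqrt{\mu^\omega}\right)^2\dd\sigma=\E\Aff(\mu^\omega,\mu^{\omega'}).
\]
Conditioning on $\omega$ and applying Hoeffding's inequality, we find for $1\le n\le n_\star$ that
\[
\PP(n_0=n)\le K\,\PP\left(\mathsf{Bin}(\ell n,\tfrac12)<\tfrac{\ell n}4\right)\le K\e^{-\ell n/8}\le\e^{-8n}.
\]
Use Lemma \ref{lem:overlap} when $n_0<n_\star$, and $\Aff\le1$ otherwise. This yields
\[
a^2\le\frac{C\ell^2}{\sqrt d}\sum_{n\ge0}\e^{-6n}+\e^{-8n_\star}\le\frac{C\ell^2}{\sqrt d}.\qedhere
\]
\end{proof}

Combining this with \eqref{eq:cost}, the trivial bound $N\ge1$, and Power's guarantee gives the following.

\begin{cor}\label{cor:main}
For all $d\ge2$, $K\ge1$ and $\eps\in[0,1)$,
\[
M_\eps(d,K)\ge c\,(1-\eps)^2\max\left\{1,\frac{\sqrt d}{\log^2(2K)}\right\}.
\]
In particular, $c\sqrt d\le M_0(d,1)\le1.32\sqrt d$. For every base law $\nu$, there is a Bingham target for which every exact rejection sampler with a proposal $L_*\nu$ has acceptance probability at most $C/\sqrt d$.
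\end{cor}

\section{Sharpness of the dependence on the library size}\label{sec:sharp}

We now construct a library which gains the factor $\log^2(2K)$. Its members are Gaussians conditioned on thick shells, each of which serves many targets after a small diagonal correction. Fix $\eps\in(0,1)$. In this section, $k$ is a free real parameter with $1\le k\le\sqrt d$.

\subsection{Concentration survives conditioning}

For $w\in\Delta_d$, let $G=R\Theta$, where $\Theta\sim\mu_w$ and $R^2\sim\chi_d^2$ are independent and $R>0$. By \eqref{eq:white}, the law of $G$ has density at most $\alpha_w^{-1}$ with respect to $\gamma_d$.

\begin{lem}\label{lem:conc}
There is $\kappa\ge1$, depending only on $\eps$, such that for all $d\ge\kappa^2$, $w\in\Delta_d$ and $a\in\R^d$, the event
\begin{equation}\label{eq:good}
|S_w(G)-1|\le\frac\kappa{\sqrt d},\qquad\Big|\sum_ia_i(G_i^2-1)\Big|\le\kappa\|a\|
\end{equation}
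has probability at least $1-\eps$.
\end{lem}

\begin{proof}
Let $U$ have the law of $Z$ given $S_w(Z)=1$, independently of $R$. We may take $G=\tau U$ with $\tau=R/\|U\|$. Suppose first that $\|a\|\le1/20$, and put $\widetilde w_i=w_i/(1-2a_i)$. Exponential tilting gives
\[
\E\exp\Big(\sum_ia_i(U_i^2-1)\Big)=\frac{f_{\widetilde w}(1)}{f_w(1)}\prod_i\frac{\e^{-a_i}}{\sqrt{1-2a_i}}.
\]
The product is at most $\exp(2\|a\|^2)$. Also $\|\widetilde w\|\ge\|w\|/1.1$ and $\sum_i\widetilde w_i-1\le\|w\|/9\le\|\widetilde w\|/4$, so Lemma \ref{lem:one} bounds the ratio of densities by $176$. Applying this to $\pm a$ and rescaling, we obtain
\[
\E\Big(\sum_ia_i(U_i^2-1)\Big)^2\le C\|a\|^2\qquad\text{for all }a\in\R^d.
\]
By Chebyshev's inequality, there is $\kappa_0=\kappa_0(\eps)\ge1$ such that, with probability at least $1-\eps$,
\[
\big|\|U\|^2-d\big|\le\kappa_0\sqrt d,\qquad|R^2-d|\le\kappa_0\sqrt d,\qquad\Big|\sum_ia_i(U_i^2-1)\Big|\le\kappa_0\|a\|.
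\]
If $d\ge4\kappa_0^2$, these inequalities give $|\tau^2-1|\le4\kappa_0/\sqrt d$ and $\tau^2\le3$. Finally, $S_w(G)=\tau^2$ and
\[
\sum_ia_i(G_i^2-1)=\tau^2\sum_ia_i(U_i^2-1)+(\tau^2-1)\sum_ia_i.
\]
Since $|\sum_ia_i|\le\sqrt d\,\|a\|$, we may take $\kappa=7\kappa_0$.
\end{proof}

\subsection{A net of spectra}

We use the classical entropy bound for monotone functions \cite[Theorem 2.7.5]{vdVW}. For any probability measure on $\R$ and any $r>0$, the monotone functions $\R\to[0,1]$ can be covered by at most $\exp(C/r)$ balls of radius $r$ in the corresponding $L^2$ norm.

\begin{lem}\label{lem:net}
There is a set $\mathcal W\subset\Delta_d$ with $\log|\mathcal W|\le C\sqrt k$ such that, for each $w\in\Delta_d$, some $w'\in\mathcal W$ satisfies
\[
\|\delta\|\le\frac1{100},\qquad\text{where}\quad\delta_i=\log\frac{1+kw_i'}{1+kw_i}.
\]
\end{lem}

\begin{proof}
We have $w_i\le1/i$. On the indices $2^j\le i<2^{j+1}$, the sequence $\log(1+kw_i)$ is therefore monotone with values in $[0,\log(1+k2^{-j})]$. Put $y_j=\min\{2^j/k,k/2^j\}$. These restricted sequences can be covered by Euclidean balls of radius $r_j$, whose number has logarithm at most
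\[
C\,2^{j/2}\log(1+k2^{-j})/r_j\le C\sqrt k\,y_j^{1/3}/r_j.
\]
The sums $\sum_jy_j^{1/6}$ and $\sum_jy_j^{1/3}$ are bounded uniformly in $k$. Take $r_j=c\,y_j^{1/6}$, with $c$ so small that $\sum_jr_j^2\le200^{-2}$. The product of the covers has at most $\exp(C\sqrt k)$ cells, each of diameter at most $1/100$. Choose one $w'\in\Delta_d$ for each cell which contains such a sequence.
\end{proof}

\subsection{The library}

Assume that $d\ge\kappa^2$. For $w'\in\mathcal W$ and $t\in k^{-1}\mathbb Z\cap[0,2]$, let
\[
\Sigma_{w',t}=\left\{y\in\R^d:|S_{w'}(y)-t|\le3\kappa/k\right\},
\]
and let $\nu_{w',t}$ be the law of the direction of $Z$ given $Z\in\Sigma_{w',t}$. The library consists of these laws together with $\sigma$. Its size is at most $\exp(C_1\sqrt k)$ for an absolute constant $C_1\ge1$.

We claim that every target can be sampled with error at most $\eps$ at cost at most $C_\eps\sqrt d/k$. Orthogonal maps can be absorbed into $L$, so consider $\pi_w$. If $\|w\|\le100\kappa/k$, the KGM sampler already achieves this by Lemma \ref{lem:one}(a). Assume therefore that $\|w\|>100\kappa/k$.

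Take $w'$ and $\delta$ from Lemma \ref{lem:net}, and set
\[
a_i=1-\e^{-\delta_i},\qquad Y_i=\e^{-\delta_i/2}G_i.
\]
Then $\|a\|\le1/50$, and the definition of $\delta$ reads
\begin{equation}\label{eq:ww}
w_i'\,\e^{-\delta_i}=w_i+a_i/k.
\end{equation}
In particular, $\|w'\|\ge\|w\|/2\ge50\kappa/k$. Summing \eqref{eq:ww} shows that
\[
t_w:=1+\frac1k\sum_ia_i=1-\sum_iw_i'a_i,\qquad\text{so that}\qquad|t_w-1|\le\frac{\|w'\|}{50}.
\]
Let $t=\lfloor kt_w\rfloor/k\in[0,2]$. By \eqref{eq:ww} again,
\[
S_{w'}(Y)-t_w=S_w(G)-1+\frac1k\sum_ia_i(G_i^2-1).
\]
As $k\le\sqrt d$, it follows that $Y\in\Sigma_{w',t}$ on the event \eqref{eq:good}. Moreover, $t-3\kappa/k\ge1-\|w'\|/10$, so Lemma \ref{lem:one}(b) gives
\[
\gamma_d(\Sigma_{w',t})\le\frac{6\kappa}k\cdot\frac4{\|w'\|}\le\frac{48\kappa}{k\|w\|}.
\]

The density of the law of $Y$ with respect to $\gamma_d$, evaluated at $Y$, is at most
\[
\alpha_w^{-1}\exp\Big(\frac12\sum_i(\delta_i-a_i)-\frac12\sum_ia_i(G_i^2-1)\Big).
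\]
Since $0\le\delta_i-a_i\le\delta_i^2$, this is at most $12\e^\kappa\|w\|\sqrt d$ on the event \eqref{eq:good}. The law of $Y$, restricted to that event, is thus dominated by
\[
M\,\gamma_d(\,\cdot\mid\Sigma_{w',t}),\qquad M=576\,\kappa\e^\kappa\,\frac{\sqrt d}k.
\]

Finally, let $L=\diag(w_i^{1/2}\e^{\delta_i/2})$ and $q=L_*\nu_{w',t}$. The direction of $LY=W^{1/2}G$ has law $\pi_w$, so Lemma \ref{lem:conc} gives $\int\min\{\pi_w,Mq\}\dd\sigma\ge1-\eps$. Accept each proposal $x\sim q$ with probability $\min\{1,\pi_w(x)/(Mq(x))\}$. The cost is at most $M/(1-\eps)$. The output density is proportional to $\min\{\pi_w,Mq\}$, and so is within total variation distance $\eps$ of $\pi_w$. This proves the claim.

If $\log K\ge C_1$ and $d\ge\kappa^2$, we apply the claim with $k=\min\{\sqrt d,(\log K/C_1)^2\}$. In the remaining cases, either $K$ or $d$ is bounded in terms of $\eps$, and the KGM cost $1.32\sqrt d$ suffices. Together with Corollary \ref{cor:main}, this determines the rate.

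\begin{thm}\label{thm:sharp}
For every $\eps\in(0,1)$ there is $C_\eps<\infty$ such that, for all $d\ge2$ and $K\ge1$,
\[
c\,(1-\eps)^2\max\left\{1,\frac{\sqrt d}{\log^2(2K)}\right\}\le M_\eps(d,K)\le C_\eps\max\left\{1,\frac{\sqrt d}{\log^2(2K)}\right\}.
\]
\end{thm}

\section{Comparison with other results}

The sharpness statement in \cite{Power} concerns one base law, the KGM choice of linear map, and exact rejection. Corollary \ref{cor:main} removes all three restrictions. The price is the constant, which is nearly optimal in \cite{Power} and very poor here. Our result settles the rate, but does not exclude useful gains in moderate dimension.

Because Theorem \ref{thm:main} bounds the affinity, it also applies to other uses of a proposal $q=L_*\nu_j$. By Jensen's inequality, the Kullback--Leibler divergence between $\pi_D$ and $q$, in either order, is at least $-2\log\Aff(\pi_D,q)$. Likewise, the second moment of the importance weight is at least $\Aff(\pi_D,q)^{-2}$. For a single base law, their worst-case values are therefore at least $\frac12\log d-C$ and $c\sqrt d$ respectively.

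KGM remark that envelope design is simpler for Euclidean families closed under affine maps, since one standardised target is then enough (Section 2 of the preprint of \cite{KGM}). Theorem \ref{thm:sharp} measures how far the Bingham family is from having such a standard form. The von Mises--Fisher family behaves differently. There the Ulrich--Wood proposal is a translate of the uniform law in a hyperbolic coordinate, and its acceptance probability always exceeds $0.65$ \cite{PowerUW}.

Our bounds count proposals within the class of Definition \ref{def:lib}, and are not bounds on the running time of arbitrary algorithms. The polynomial proposals of Ge, Lee, Lu and Risteski \cite{GLLR} have acceptance probability bounded below by a constant. Corollary \ref{cor:main} shows that any family of proposals with this property must contain at least $\frac12\exp(c\,d^{1/4})$ laws, no two of which are linear images of each other. Query lower bounds for rejection sampling, such as those of \cite{Chewi}, address a different obstacle, since in our setting the target is fully known.

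\section{Conclusion}

The square-root cost of the KGM sampler cannot be removed by changing its base law or its linear map. At any fixed positive error, a library of $K$ base laws improves the optimal worst-case cost by a factor of order $\log^2(2K)$, until that cost is bounded.

For exact sampling, we have determined the rate only when $K$ is bounded. The lower bound holds for every $K$, but the construction in Section \ref{sec:sharp} discards an event of probability up to $\eps$. We do not know the order of $M_0(d,K)$ when $K$ grows with $d$, nor the asymptotic behaviour of $M_0(d,1)/\sqrt d$ beyond its lying between two constants.

\section{Acknowledgements}

The conditioning viewpoint, the identity \eqref{eq:alpha0}, and the use of \eqref{eq:SB} together with a dilation inequality are due to Power \cite{Power}; Lemma \ref{lem:one}(a) is a variant of his argument. The selection model and truncated rejection sampler follow Block and Polyanskiy \cite{BP}. The averaging step in Theorem \ref{thm:main} is modelled on C\'ordoba's $L^2$ argument for the Kakeya problem \cite{Cordoba}. Without the linear maps, finding the best common envelope of a family is Shtarkov's problem from universal coding \cite{Shtarkov}. The integral behind \eqref{eq:mix} is a form of Feynman parametrisation. Lemmas \ref{lem:one}(b) and \ref{lem:two} use standard Fourier methods; see \cite{BNU,GNSU} for related density bounds for a single quadratic form.

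\begin{thebibliography}{99}

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BP} A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

\bibitem{BNU} S. G. Bobkov, A. A. Naumov and V. V. Ulyanov. Two-sided inequalities for the density function's maximum of weighted sum of chi-square variables. arXiv:2012.10747, 2020.

\bibitem{Chewi} S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166, 2021.

\bibitem{Cordoba} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{American Journal of Mathematics}, 99(1):1--22, 1977.

\bibitem{GLLR} R. Ge, H. Lee, J. Lu and A. Risteski. Efficient sampling from the Bingham distribution. In \emph{Algorithmic Learning Theory}, pages 673--685. PMLR, 2021.

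\bibitem{GNSU} F. G\"otze, A. Naumov, V. Spokoiny and V. Ulyanov. Large ball probability, Gaussian comparison and anti-concentration. arXiv:1708.08663, 2017.

\bibitem{KGM} J. T. Kent, A. M. Ganeiber and K. V. Mardia. A new unified approach for the simulation of a wide class of directional distributions. \emph{Journal of Computational and Graphical Statistics}, 27(2):291--301, 2018. Preprint version: arXiv:1310.8110.

\bibitem{Power} S. Power. A complexity bound for the Kent--Ganeiber--Mardia sampler for the Bingham distribution. arXiv:2608.20475, 2026.

\bibitem{PowerUW} S. Power. Uniform efficiency of the Ulrich--Wood sampler for the von Mises--Fisher distribution. arXiv:2609.27884, 2026.

\bibitem{Shtarkov} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3):175--186, 1987.

\bibitem{SB} G. J. Sz\'ekely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. \emph{Probability Theory and Related Fields}, 126(2):184--202, 2003.

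\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
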